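# A Short Proof of the Error Bounds for the Ordered-Weighted-LASSO under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (n.d.) bounds the prediction and estimation errors of the Ordered-Weighted-LASSO (OWL) for non-stationary, $\alpha$-mixing data with heavier than sub-Gaussian tails. That proof imports a Bernstein-type inequality, which contains most of the difficulty. We give a short, self-contained proof of the theorem at full strength, including this inequality. The main step keeps only those time indices whose digits, after a random translation, are all non-zero. The retained sum is controlled by one induction, and Jensen's inequality recovers the whole sum. We also show that the accompanying normality theorem for the de-biased estimator is false as stated, and we prove a corrected version.

JEL classification: C13, C22, C55
Keywords: LASSO, Oracle inequality, Strong mixing, Bernstein inequality

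## 1 Introduction

The LASSO (Tibshirani, 1996) selects erratically among strongly correlated regressors. The OWL estimator (Bondell and Reich, 2008; Figueiredo and Nowak, 2016) counters this by giving larger coefficients larger penalty weights. The main theorem of Sun (n.d.), Theorem 2.1 there, bounds its errors under geometric $\alpha$-mixing and Weibull-type tails, with an explicit failure probability.

Sun's argument combines a deterministic calculation with a tail bound for $\sum_iX_{i,j}\epsilon_i$ quoted from Dendramis et al. (2021). The proofs known to us of tail bounds this strong rest on the Cantor-set method of Merlevède et al. (2009, 2011). In its simpler form, for bounded variables, the method has four stages:

1. an odd–even blocking estimate for short intervals;
2. a dyadic recursion on a Cantor set that covers half of the sample;
3. a time change that closes up the uncovered part, after which the construction is repeated about $\log n$ times;
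4. an aggregation lemma that recombines the resulting Laplace transforms.

We need only a discrete form of the second stage. Our Cantor set consists of the integers whose last $m$ digits in base $m$ are non-zero, where $m\asymp\log n$. Its translates cover every index equally often, so the full sum is a constant multiple of an *average* of sums over translates. This removes the third and fourth stages. The first is unnecessary because the induction runs down to sets on which $e^z\le1+z+z^2$ suffices. We use no coupling and quote no concentration inequality.

The deterministic calculation also becomes shorter, and a gap in it is closed. Sun applies the compatibility condition to $\hat\beta-\beta^0$, but the preceding inequality, (A.11) there, does not place this vector in the required cone. We use a form of the condition that is valid for every vector.

**Related literature** Two ingredients of our induction come from Merlevède et al. (2009, Lemma 10). They are the use of gaps at every scale, and the observation that additive mixing errors become multiplicative because centred variables have Laplace transforms at least one. Applying Jensen's inequality to an average of better-behaved sums goes back to Hoeffding (1963, Section 5); see also Janson (2004). Our contribution is to combine these ideas through a translated digit set, which we have not seen elsewhere. The truncation step and the basic inequality are standard; for the latter see Bühlmann and van de Geer (2011, Chapter 6).

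Other error bounds for dependent data use different hypotheses. Wong et al. (2020) treat the LASSO for stationary $\beta$-mixing sub-Weibull series. Halder and Michailidis (2022) treat general penalties, including OWL, mainly for stationary linear processes. Our discussion of de-biasing follows van de Geer et al. (2014). The role of the long-run variance in that setting is known from Adamek et al. (2022).

Section 2 states the results and Section 3 concludes. All proofs are in Appendix A, and Appendix A.1 alone proves the main theorem.

## 2 Model

**Notation** Throughout, $n,p\ge2$. The $n\times p$ matrix $X$ has rows $X_i$ and columns $X^{(j)}$, and $\hat\Sigma=X'X/n$. For a vector $h$ and an index set $A$, the vector $h_A$ agrees with $h$ on $A$ and vanishes elsewhere. We write $\|\cdot\|_r$ for vector norms and $\|\cdot\|_{L^r}$ for norms of random variables. The mixing coefficient $\alpha_k$ of a sequence $\{Z_i\}$ is the supremum of $|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|$ over all $j$, $F\in\sigma(Z_i:i\le j)$ and $G\in\sigma(Z_i:i\ge j+k)$. The constant $C$ depends only on the mixing and tail constants, and may change between occurrences.

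### 2.1 The OWL estimator

In the regression $y=X\beta^0+\epsilon$, let $\hat\beta$ be any minimiser of

$$\frac1n\|y-X\beta\|_2^2+\frac{\lambda_1}{n}\|\beta\|_1+\frac{\lambda_2}{n}J(\beta),\qquad J(\beta)=\sum_{j=1}^p(p-j)|\beta|_{[j]}. \tag{1}$$

Here $\lambda_1,\lambda_2\ge0$, and $|\beta|_{[1]}\ge\dots\ge|\beta|_{[p]}$ are the ordered absolute coordinates. Let $s_0$ be the support of $\beta^0$, and put $s=|s_0|$.

### 2.2 Asymptotic properties

**Assumption 1** (Random variables). *The following hold with positive constants that do not depend on $i,j,n,p$.*

*(a) Each sequence $\{X_{i,j}\epsilon_i\}_{i=1}^n$ is centred and satisfies*

$$\alpha_k\le ce^{-ak},\qquad k\ge1. \tag{2}$$

*(b) For all $z>0$, $\ \mathbb P(|X_{i,j}|>z)\le c_1e^{-c_2z^{q_1}}$ and $\mathbb P(|\epsilon_i|>z)\le c_1e^{-c_2z^{q_2}}$.*

Without loss of generality $a\le1\le c$. Put $q=q_1q_2/(q_1+q_2)$ and $\zeta=q/(q+1)$.

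**Assumption 2** (Compatibility). *There is $\phi_0>0$ such that $\phi_0^2\|h_{s_0}\|_1^2\le s\,h'\hat\Sigma h$ whenever $\|h_{s_0^c}\|_1\le3\|h_{s_0}\|_1$.*

These conditions follow from Sun's Assumptions 1 and 2.[^1]

[^1]: Sun's Assumption 3 describes $s$ as the sparsity of $\hat\beta$, but the proof there uses the support of $\beta^0$, as we do. Sun's compatibility constant is a minimum over all proper subsets of the coordinates. If $s=p$, deleting the smallest coordinate of $h$ gives our Assumption 2 with half of that constant.

**Theorem 2.1** (Error bounds). *Let Assumptions 1 and 2 hold. For $\kappa>0$, take*

$$\lambda_0=\kappa\sqrt{\frac{\log p}{n}},\qquad \frac{\lambda_1}{n}=2\lambda_0,\qquad \frac{\lambda_2}{n}\le L\,\frac{s\log p}{np},$$

*and consider the inequalities*

$$\frac1{\sqrt n}\|X(\hat\beta-\beta^0)\|_2\le\frac{3\lambda_0\sqrt s}{\phi_0}+\frac{\sqrt L}{\kappa}\,\lambda_0\sqrt{s\|\beta^0\|_1}, \tag{3}$$

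$$\|\hat\beta-\beta^0\|_1\le\frac{9\lambda_0s}{2\phi_0^2}+\frac{2L}{\kappa^2}\,\lambda_0s\|\beta^0\|_1. \tag{4}$$

*There are $c_0,c_1',c_2'>0$, depending only on the constants in Assumption 1, with the following properties.*

1. *Let $n,p\to\infty$ with $p=O(n^\delta)$ for some $\delta>0$. If $\nu>0$ and $\kappa^2\ge4(1+\nu)/c_1'$, then for all large $n$, (3) and (4) hold with probability at least $1-2c_0p^{-\nu}$.*

2. *For all $n,p\ge2$ and $\kappa>0$, in particular for bounded $p$, (3) and (4) hold with probability at least*

$$1-pc_0\left[\exp\Big(-\frac{c_1'}4\kappa^2\log p\Big)+\exp\left(-c_2'\Big(\frac{\kappa\sqrt{n\log p}}{2\log^2n}\Big)^{\zeta}\right)\right]. \tag{5}$$

Proof: see Appendix A.1.

**Remark 1** Sun's theorem assumes $L=O_p(1)$ and asserts, with the same probabilities,

$$\frac1n\|X(\hat\beta-\beta^0)\|_2\lesssim\frac{4\lambda_0\sqrt s}{\phi_0}+\lambda_0\sqrt{2s\|\beta^0\|_1},\qquad \|\hat\beta-\beta^0\|_1\lesssim\frac{8\lambda_0s}{\phi_0^2}+\lambda_0s\|\beta^0\|_1 .$$

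Both follow from (3) and (4), with $\le$ in place of $\lesssim$ once $\kappa^2\ge2L$. Inequality (3) has the stronger normalisation $n^{-1/2}$. Our bounds hold pathwise on an event determined by $X'\epsilon$, so $L$ and $\phi_0$ may be random.

Theorem 2.1 does not need Sun's rate condition, which we state next. Imposing it removes the terms in $\|\beta^0\|_1$.

**Assumption 3** (Rates). $s\sqrt{\log p/n}\to0$.

**Corollary 2.1** (Convergence rate). *In part 1 of Theorem 2.1, suppose also that Assumption 3 holds and $L=O_p(1)$. Then, with probability tending to one,*

$$n^{-1/2}\|X(\hat\beta-\beta^0)\|_2\le3\lambda_0\sqrt s/\phi_0,\qquad\|\hat\beta-\beta^0\|_1\le9\lambda_0s/\phi_0^2 .$$

Proof: see Appendix A.2.

### 2.3 De-biased OWL estimator

This subsection concerns Sun's second theorem and is not needed for Theorem 2.1. Fix a coordinate $l$, and let $X^{(-l)}$ be $X$ without column $l$. Let $\hat\gamma$ minimise $\|X^{(l)}-X^{(-l)}g\|_2^2/n+2\lambda_0\|g\|_1$ over $g$. With $\hat\eta=X^{(l)}-X^{(-l)}\hat\gamma$ and $\hat\epsilon=y-X\hat\beta$, define

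$$\hat\tau^2=\frac{\|\hat\eta\|_2^2}n+\lambda_0\|\hat\gamma\|_1,\qquad \hat b_l=\hat\beta_l+\frac{\hat\eta'\hat\epsilon}{n\hat\tau^2},\qquad \hat\sigma^2=\frac1{n\hat\tau^4}\sum_i\hat\eta_i^2\hat\epsilon_i^2 .$$

The last two are Sun's de-biased estimator and variance estimator. Let $\gamma$ be the population projection coefficient of $X^{(l)}$ on $X^{(-l)}$, let $s_l$ be its number of non-zero entries, and let $\eta$ be the residual. Put

$$\tau^2=\mathrm E\eta_1^2,\qquad W_i=\eta_i\epsilon_i/\tau^2,\qquad\sigma_n^2=\mathrm{Var}\Big(n^{-1/2}\sum_iW_i\Big).$$

Sun's Theorem 2.2 gives the limiting variance of $\sqrt n(\hat b_l-\beta_l^0)$ as $\mathrm EW_1^2$, written $\Theta_l'\Sigma_{X\epsilon}\Theta_l$ there. This omits the autocovariances, and Remark 2 gives a counterexample. We prove a corrected statement under the following assumption. It is stronger than Sun's stated hypotheses, although the proof there also uses conditions of these kinds.

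**Assumption 4.**

*(a) For each $n$, the sequence $\{(X_i,\epsilon_i)\}$ is stationary and satisfies (2), and $\mathrm E\hat\Sigma$ is invertible.*

*(b) The $\eta_i$ satisfy a tail bound as in Assumption 1(b), and $\tau^2$ and $\sigma_n^2$ are bounded away from zero.*

*(c) $1/\phi_0=O_p(1)$, and the same holds for the compatibility constant of $X^{(-l)}$ at the support of $\gamma$.*

*(d) $(s+s_l)\log p/\sqrt n\to0$.*

**Theorem 2.2.** *Under the conditions of Corollary 2.1 and Assumption 4, for a sufficiently large constant $\kappa$,*

$$\sqrt n(\hat b_l-\beta_l^0)/\sigma_n\to N(0,1)\ \text{ in distribution},\qquad \hat\sigma^2=\mathrm EW_1^2+o_p(1).$$

*If the $W_i$ are uncorrelated, the interval $\hat b_l\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt n$ therefore has asymptotic coverage $1-\alpha$.*

Proof: see Appendix A.3.

**Remark 2** Take $l=1$, $p=\lfloor\log n\rfloor$, $\beta^0=(1,0,\dots,0)'$ and $X_{i,1}=1$. Let $\epsilon_i=e_i+e_{i-1}$, where the $e_i$ and the remaining entries of $X$ are independent standard normal variables. Then $\mathrm E\hat\Sigma=I$, and $\hat\Sigma-I\to0$ in probability in Frobenius norm. Sun's assumptions and ours all hold. Here $W_i=\epsilon_i$, so $\mathrm EW_1^2=2$ while $\sigma_n^2\to4$. The limit is thus $N(0,4)$ rather than the asserted $N(0,2)$. The nominal 95% interval has limiting coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$.

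## 3 Concluding remarks

The OWL error bounds under strong mixing follow from a covariance inequality, one induction and an average over translates. Lemmas 1 and 2 below do not involve the penalty, so they apply equally to other estimators whose analysis rests on $\|X'\epsilon\|_\infty$. Serial correlation affects only the constants in the error bounds, but confidence intervals must account for it through the long-run variance.

## References

Adamek, R., S. Smeekes, and I. Wilms (2022): "Lasso Inference for High-Dimensional Time Series," arXiv:2007.10952.

Bondell, H. D. and B. J. Reich (2008): "Simultaneous Regression Shrinkage, Variable Selection, and Supervised Clustering of Predictors with OSCAR," *Biometrics*, 64, 115–123.

Bühlmann, P. and S. van de Geer (2011): *Statistics for High-Dimensional Data*, Springer.

Dendramis, Y., L. Giraitis, and G. Kapetanios (2021): "Estimation of Time-Varying Covariance Matrices for Large Datasets," *Econometric Theory*, 37, 1100–1134.

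Figueiredo, M. and R. Nowak (2016): "Ordered Weighted $\ell_1$ Regularized Regression with Strongly Correlated Covariates: Theoretical Aspects," *Proceedings of AISTATS*, 930–938.

Halder, S. and G. Michailidis (2022): "Optimal Sparse Estimation of High Dimensional Heavy-tailed Time Series," arXiv:2209.08771.

Hoeffding, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Janson, S. (2004): "Large Deviations for Sums of Partly Dependent Random Variables," *Random Structures & Algorithms*, 24, 234–248.

Merlevède, F., M. Peligrad, and E. Rio (2009): "Bernstein Inequality and Moderate Deviations under Strong Mixing Conditions," in *High Dimensional Probability V*, IMS Collections, 273–292; arXiv:1202.4777.

——— (2011): "A Bernstein Type Inequality and Moderate Deviations for Weakly Dependent Sequences," *Probability Theory and Related Fields*, 151, 435–474.

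Sun, C. (n.d.): "On the Inference of a LASSO-type Estimator with Highly Correlated Variables," preliminary version, Bayes Business School.

Tibshirani, R. (1996): "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society, Series B*, 58, 267–288.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014): "On Asymptotically Optimal Confidence Regions and Tests for High-Dimensional Models," *Annals of Statistics*, 42, 1166–1202.

Wong, K. C., Z. Li, and A. Tewari (2020): "Lasso Guarantees for $\beta$-Mixing Heavy-Tailed Time Series," *Annals of Statistics*, 48, 1124–1142.

## A Technical proofs

### A.1 Proof of Theorem 2.1

We first prove the tail inequality. Part I then derives (3) and (4) on an event $E$, and Part II bounds the probability of $E$.

We use two classical covariance bounds of Ibragimov–Davydov type. If $\sigma(U)$ and $\sigma(V)$ have mixing coefficient $\alpha$, then

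$$|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_{L^\infty}\|V\|_{L^\infty},\qquad|\mathrm{Cov}(U,V)|\le64\alpha^{1/3}\|U\|_{L^4}\|V\|_{L^4}. \tag{A.1}$$

Indeed, $\mathrm{Cov}(U,V)=\iint\mathrm{Cov}(\mathbf 1_{U>u},\mathbf 1_{V>v})\,du\,dv$, and the integrand has modulus at most $\min\{\alpha,\mathbb P(|U|\ge|u|),\mathbb P(|V|\ge|v|)\}$. This gives the first bound. For the second, replace the minimum by the geometric mean and note that $\int\mathbb P(|U|\ge|u|)^{1/3}du\le8\|U\|_{L^4}$ by Markov's inequality.

Summing the second bound shows that, for any sequence $\{Y_i\}$ satisfying (2) and any index set $A$,

$$\mathrm{Var}\Big(\sum_{i\in A}Y_i\Big)\le C|A|\max_i\|Y_i\|_{L^4}^2. \tag{A.2}$$

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be centred, satisfy (2), and have $|Y_i|\le M$. Write $S(A)=\sum_{i\in A}Y_i$, and suppose that $\mathrm ES(A)^2\le v|A|$ for every $A$. With $m=\lceil(2/a)\log n\rceil$,*

$$\mathrm E\exp\Big(t\sum_{i=1}^nY_i\Big)\le\exp(4c+16vnt^2)\qquad\text{for }|t|\le\frac a{8Mm^2}.$$

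*Proof.* We have $m\ge2$, $m^m\ge n$ and $e^{-am/2}\le1/n$. Put $\rho=(1-1/m)^m\ge1/4$ and $\theta=t/\rho$, so that $|\theta|Mm^2\le a/2$. For $0\le u<m^m$, let

$$K_u=\{1\le i\le n:\text{ the base-}m\text{ digits of }i+u\text{ in positions }0,\dots,m-1\text{ are all non-zero}\}.$$

We show by induction on $|A|$ that every non-empty $A\subset K_u$ satisfies

$$f(A):=\log\mathrm Ee^{\theta S(A)}\le v\theta^2|A|+\frac{4c}n(|A|-1). \tag{A.3}$$

If $|A|\le m^2$, then $|\theta S(A)|\le1$, and (A.3) follows from $e^z\le1+z+z^2$ on $[-1,1]$.

Otherwise $m^k<|A|\le m^{k+1}$ for some $2\le k<m$. The interval $(u+\min A,\,u+\max A]$ then contains a multiple $w$ of $m^k$. The integers $w,\dots,w+m^{k-1}-1$ have digit zero in position $k-1$, so none of them lies in $u+A$. Hence $A$ splits into non-empty left and right parts $A'$ and $A''$ at distance more than $m^{k-1}$. By (A.1),

$$\mathrm{Cov}\big(e^{\theta S(A')},e^{\theta S(A'')}\big)\le4c\exp\big(-am^{k-1}+|\theta|Mm^{k+1}\big)\le4ce^{-am^{k-1}/2}\le\frac{4c}n .$$

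Both exponentials have mean at least one, by Jensen's inequality. Therefore $f(A)\le f(A')+f(A'')+4c/n$, which completes the induction.

Each $i$ belongs to $K_u$ for exactly a fraction $\rho$ of the values of $u$. Thus $t\sum_iY_i$ is the average over $u$ of $\theta S(K_u)$. Convexity and (A.3) give

$$\mathrm Ee^{t\sum_iY_i}\le\max_u\mathrm Ee^{\theta S(K_u)}\le e^{4c+vn\theta^2}\le e^{4c+16vnt^2}.\qquad\square$$

Truncation now yields the inequality that Sun quotes from Dendramis et al. (2021).

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be centred and satisfy (2). Suppose that $\mathbb P(|Z_i|>z)\le c_1e^{-c_2z^q}$ for some $q>0$ and all $z>0$, and put $\zeta=q/(q+1)$. Then, for all $x>0$,*

$$\mathbb P\Big(\Big|\sum_iZ_i\Big|>x\Big)\le C\exp\Big(-\frac{x^2}{Cn}\Big)+C\exp\Big(-\frac1C\Big(\frac x{\log^2n}\Big)^\zeta\Big).$$

*Proof.* We may assume $x\ge\sqrt n$, since otherwise the first term exceeds one for $C\ge2$. Choose $M=(x/\log^2n)^{1/(q+1)}$, so that

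$$M^q=\frac x{M\log^2n}=\Big(\frac x{\log^2n}\Big)^\zeta. \tag{A.4}$$

Write $Z_i=Y_i+V_i$, where $Y_i$ and $V_i$ are the centred versions of $Z_i\mathbf 1_{|Z_i|\le M}$ and $Z_i\mathbf 1_{|Z_i|>M}$. The tail bound gives $\|Z_i\|_{L^8}\le C$. By Chebyshev's inequality, (A.2) and the Cauchy–Schwarz inequality,

$$\mathbb P\Big(\Big|\sum_iV_i\Big|>\frac x2\Big)\le\frac{Cn}{x^2}\max_i\|Z_i\|_{L^8}^2\,\mathbb P(|Z_i|>M)^{1/4}\le Ce^{-c_2M^q/4}.$$

By (A.2), Lemma 1 applies to the $Y_i$ with bound $2M$ and a constant $v>0$ that does not depend on $M$. Taking $t=\min\{x/(64vn),\,a/(16Mm^2)\}$ in Markov's inequality gives

$$\mathbb P\Big(\Big|\sum_iY_i\Big|>\frac x2\Big)\le2e^{4c+16vnt^2-tx/2}\le2e^{4c-tx/4}.$$

Add the two bounds, and use $m\le C\log n$ and (A.4). $\square$

**Part I.** Work on the event $E=\{\|X'\epsilon\|_\infty\le n\lambda_0/4\}$. Put

$$h=\hat\beta-\beta^0,\qquad D=\frac{\|Xh\|_2}{\sqrt n},\qquad B=\frac{3\lambda_0\sqrt s}{\phi_0},\qquad R=\frac{\lambda_2}n\big(J(\beta^0)-J(\hat\beta)\big)_+ .$$

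Compare the values of (1) at $\hat\beta$ and $\beta^0$. Since $2\epsilon'Xh/n\le\lambda_0\|h\|_1/2$ and $\|\beta^0\|_1-\|\hat\beta\|_1\le\|h_{s_0}\|_1-\|h_{s_0^c}\|_1$, we get

$$D^2\le\frac{\lambda_0}2\|h\|_1+2\lambda_0\big(\|h_{s_0}\|_1-\|h_{s_0^c}\|_1\big)+R .$$

Adding $\lambda_0\|h\|_1/2$ to both sides yields

$$D^2+\frac{\lambda_0}2\|h\|_1\le\lambda_0\big(3\|h_{s_0}\|_1-\|h_{s_0^c}\|_1\big)+R\le BD+R. \tag{A.5}$$

The last step is valid for every $h$: either the bracket is negative, or Assumption 2 applies.

From (A.5) we have $D\le B+\sqrt R$. Since $BD-D^2\le B^2/4$, we also have $\|h\|_1\le B^2/(2\lambda_0)+2R/\lambda_0$. Finally, $0\le J(\beta)\le p\|\beta\|_1$ gives $R\le(L/\kappa^2)\lambda_0^2s\|\beta^0\|_1$. This proves (3) and (4) on $E$.

**Part II.** Because $q/q_1+q/q_2=1$,

$$\mathbb P(|X_{i,j}\epsilon_i|>z)\le\mathbb P(|X_{i,j}|>z^{q/q_1})+\mathbb P(|\epsilon_i|>z^{q/q_2})\le2c_1e^{-c_2z^q}.$$

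Apply Lemma 2 to each of the $p$ sequences $\{X_{i,j}\epsilon_i\}_i$ with $x=n\lambda_0/4=\kappa\sqrt{n\log p}/4$. By the union bound, $\mathbb P(E)$ is at least (5), with $c_0=C$, $c_1'=1/(4C)$ and $c_2'=2^{-\zeta}/C$. This proves part 2.

Under the conditions of part 1, the first exponential in (5) is at most $p^{-1-\nu}$. So is the second for large $n$, because its exponent grows at least like a power of $n$ while $\log p=O(\log n)$. This proves part 1. $\square$

### A.2 Proof of Corollary 2.1

The identity $J(\beta)=\sum_{j<k}\max(|\beta_j|,|\beta_k|)$ gives $R\le(p\lambda_2/n)\|h\|_1$. By Assumption 3, $p\lambda_2/n\le\lambda_0/4$ with probability tending to one. In that case (A.5) becomes $D^2+\lambda_0\|h\|_1/4\le BD$. Hence $D\le B$ and $\|h\|_1\le B^2/\lambda_0$. $\square$

### A.3 Proof of Theorem 2.2

**Step 1: rates.** For $j\ne l$, the products $X_{i,j}\eta_i$ are centred. Parts I and II therefore apply to the nodewise regression, with $\lambda_2=0$. Together with Corollary 2.1, they give

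$$\|X'\epsilon\|_\infty=O_p(n\lambda_0),\qquad\|h\|_1+\|\hat\gamma-\gamma\|_1=O_p\big((s+s_l)\lambda_0\big)=o_p(1).$$

Write $\|z\|_{n,r}=n^{-1/r}\|z\|_r$. Lemma 2, applied to $X_{i,j}^4-\mathrm EX_{i,j}^4$ with $x=n$, and a union bound show that $\max_j\|X^{(j)}\|_{n,4}=O_p(1)$. By the triangle inequality,

$$\|\hat\eta-\eta\|_{n,4}+\|\hat\epsilon-\epsilon\|_{n,4}=o_p(1). \tag{A.6}$$

**Step 2: expansion.** The first-order conditions for $\hat\gamma$ give $\|\hat\eta'X^{(-l)}\|_\infty\le n\lambda_0$ and $\hat\tau^2=\hat\eta'X^{(l)}/n$. By (A.6) and (A.2), it follows that $\hat\tau^2=\tau^2+o_p(1)$. Substituting $\hat\epsilon=\epsilon-Xh$ into the definition of $\hat b_l$ gives

$$\hat\tau^2\sqrt n(\hat b_l-\beta_l^0)=\frac{\eta'\epsilon}{\sqrt n}-\frac{\epsilon'X^{(-l)}(\hat\gamma-\gamma)}{\sqrt n}-\frac1{\sqrt n}\sum_{j\ne l}\hat\eta'X^{(j)}h_j .$$

The last two terms are $O_p(\sqrt n\lambda_0^2(s+s_l))=o_p(1)$. The first is centred, and it is $O_p(1)$ by (A.2). Hence

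$$\sqrt n(\hat b_l-\beta_l^0)=n^{-1/2}\sum_iW_i+o_p(1).$$

Hölder's inequality and (A.6) also give $\|(\hat\eta_i\hat\epsilon_i-\eta_i\epsilon_i)_i\|_{n,2}=o_p(1)$. Applying (A.2) to $W_i^2$ then yields $\hat\sigma^2=\mathrm EW_1^2+o_p(1)$.

**Step 3: normality.** We use Bernstein's classical blocking argument. The $W_i$ are centred, satisfy (2), and have uniformly bounded moments of each order. Cut $\{1,\dots,n\}$ into alternating blocks of lengths $\lceil n^{1/5}\rceil$ and $\lceil n^{1/10}\rceil$. The short blocks contain $O(n^{9/10})$ indices, so by (A.2) their total contribution is $o(\sqrt n)$ in $L^2$.

Let $T_k$ denote the $O(n^{4/5})$ sums over long blocks. By the first bound in (A.1), applied to real and imaginary parts, the characteristic function of $\sum_kT_k$ differs uniformly by $O(ne^{-an^{1/10}})$ from that of a sum of independent copies. By the second bound,

$$\sum_k\mathrm{Var}\,T_k=\mathrm{Var}\Big(\sum_kT_k\Big)+o(1)=n\sigma_n^2+o(n).$$

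Finally, $\sum_k\mathrm E|T_k|^3=O(n^{7/5})=o(n^{3/2})$. Lyapunov's theorem gives $\sum_iW_i/(\sigma_n\sqrt n)\to N(0,1)$, and Step 2 completes the proof. $\square$
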